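# GLOBAL OPTIMIZATION OUTSIDE A UNION OF BALLS AND THE COMPLEXITY OF APPROXIMATING THE LARGEST EMPTY SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem $\max\{\min_{p\in S}\|y-p\| \mid y\in\operatorname{conv}S\}$, where $S$ is a set of $m$ points in $\mathbb R^n$ and $n$ is part of the input. For every fixed $\alpha>1$ we give a deterministic algorithm with approximation ratio $\alpha$ that runs in time $m^{O((\log\log m)^2)}$, up to a factor polynomial in the input length. Assuming the randomized Gap Exponential Time Hypothesis, we prove that the order of this exponent is optimal for every fixed $\alpha$, however large. The algorithm rests on a covering theorem for polytopes with few vertices, whose dependence on $m$ is shown to be sharp without any hypothesis. It also applies to linear programs over a polytope given by its vertices with multiple ball-shaped reverse convex constraints, if these may be violated by a fixed fraction of the largest radius.

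## 1 Introduction

Our subject is the *largest empty sphere* problem

$$(1.1)\qquad \left|\begin{array}{ll}\max & \rho\\ \text{s.t.} & y\in\operatorname{conv}S,\\ & \|y-p\|\ge\rho,\quad p\in S,\end{array}\right.$$

where $S$ is a set of $m\ge4$ rational points in $\mathbb R^n$. The dimension $n$ is part of the input, whose length is denoted by $L$. The optimal value $D(S)$ is the Hausdorff distance between $S$ and its convex hull. An algorithm has *ratio* $\alpha$ if it returns $y\in\operatorname{conv}S$ with $\operatorname{dist}(y,S)\ge D(S)/\alpha$. Logarithms are to base 2.

Problem (1.1) has $m$ reverse convex constraints. Dai, Shi and Yamamoto [5] designed a branch-and-bound method for programs with many such constraints. They applied it to the out-of-roundness problem in higher dimension, where Voronoi diagrams become too large, and Shi and Yamamoto [16] treated (1.1) in a similar spirit. The analysis in [5] establishes convergence but gives no bound on the running time. Problem (1.1) can be solved exactly in time $O(m\log m)$ in the plane [17], and in time $m^{O(n)}$ in general (see [11]).

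Two known tools give approximations. Maurey's sampling lemma [15], used algorithmically for example by Barman [1], gives an additive error $\varepsilon\operatorname{diam}S$ in time $m^{O(1/\varepsilon^2)}$. This yields no ratio, since $D(S)$ can be far smaller than the diameter. The theory of approximately convex sets [3, 6] shows that searching the segments between points of $S$ gives ratio $O(\log n)$. We know of no earlier superpolynomial lower bound for approximating (1.1) within a constant ratio.

We determine the time needed for every constant ratio. The lower bound uses the randomized Gap Exponential Time Hypothesis [7, 13], in its usual bounded-occurrence form.

**(A1)** There are constants $c_0,\varepsilon_0>0$ and $\Delta$ with the following property. Consider 3-CNF formulas with $N$ variables, each occurring in at most $\Delta$ clauses. No randomized algorithm running in time $O(2^{c_0N})$ distinguishes the satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

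Our results are as follows.

- For each fixed $\alpha>1$, ratio $\alpha$ is attainable in time $m^{O((\log\log m)^2)}L^{O(1)}$. Ratio $O(\log\log m)$ is attainable in polynomial time (Theorem 3.1).
- Under (A1), each fixed ratio requires time $m^{\Omega((\log\log m)^2)}$, even when $n=O(\log m\,(\log\log m)^2)$ (Theorem 4.4).
- A polytope with $m$ vertices that can be covered by $m$ unit balls can be covered by $m^{O((\log\log m)^2)}$ balls of any fixed radius $\varepsilon$, in every dimension (Theorem 2.5). For $\varepsilon\le1/10$ the order of the exponent cannot be lowered (Corollary 4.2).

Thus, under (A1), no polynomial algorithm has a constant ratio. Yet no constant ratio is NP-hard to attain, unless all of NP can be solved in time $L^{O((\log\log L)^2)}$.

The upper bound combines the two tools above with a volume estimate. The halving argument in Lemma 2.4 is the classical one for approximately convex sets. The main new ingredient is the polytope of Section 4.1, which turns a search over $N$ bits into an instance with only $2^{O(N/\log^2N)}$ points. The gap amplification in Section 4.2 follows the random-subset and agreement-test approach of Dinur and Manurangsi [8] and Manurangsi [12]. We give a complete proof because we need polynomially many blocks of linear total dimension.

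The covering theorem is proved in Section 2 and turned into an algorithm in Section 3. Section 4 contains the lower bounds. Section 5 notes that the out-of-roundness problem of [5] is easier to approximate than (1.1).

## 2 Covering a polytope with few vertices

Throughout this section $K=\operatorname{conv}S$, $D=D(S)$ and $0<\varepsilon\le1/4$. The closed unit ball is denoted by $B$. By definition $K\subseteq S+DB$. A ball of radius $D$ covers at most length $2D$ of a segment, so

$$(2.1)\qquad \operatorname{diam}S\le 2mD.$$

### 2.1 Sparse convex combinations

**Lemma 2.1** (Maurey [15]) *Let $A$ be a finite subset of a ball of radius $\rho$, and let $y\in\operatorname{conv}A$. For every $t\ge1$ there are $a_1,\dots,a_t\in A$ whose average is within $\rho/\sqrt t$ of $y$.*

*Proof.* Draw the $a_i$ independently from a distribution on $A$ with mean $y$. The expected squared distance of their average from $y$ is at most $\rho^2/t$. □

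Put

$$(2.2)\qquad k=\lceil\log m\rceil,\quad q=k\lceil16k^2/\varepsilon^2\rceil,\quad J=\lceil\log q\rceil,\quad G=\lceil2mJ/\varepsilon\rceil .$$

Note that $J=O(\log\log m+\log(1/\varepsilon))$.

**Lemma 2.2** *There is an affine subspace $V$ of dimension at most $k-1$ such that every point of $S$ is within $4kD$ of $V$.*

*Proof.* Take any $p_0\in S$. For $i=1,\dots,k$, let $p_i$ be a point of $S$ farthest from the affine hull of $p_0,\dots,p_{i-1}$, and let $\rho_i$ be its distance. Then $\rho_1\ge\dots\ge\rho_k$. Let $V$ be the affine hull of $p_0,\dots,p_{k-1}$. We must show that $\rho_k\le4kD$, and we may assume $\rho_k>0$.

The simplex spanned by $p_0,\dots,p_k$ has $k$-dimensional volume $\rho_1\cdots\rho_k/k!\ge(\rho_k/k)^k$. It is covered by $m\le2^k$ balls of radius $D$, each of which covers volume at most $(2D)^k$. Hence $\rho_k/k\le4D$. □

**Lemma 2.3** *Every $y\in K$ is within $\varepsilon D$ of a convex combination of at most $q$ points of $S$.*

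*Proof.* Let $\pi$ be the orthogonal projection onto $V$. The vectors $\mu\ge0$ satisfying

$$\sum_{p\in S}\mu_p=1,\qquad \sum_{p\in S}\mu_p\,\pi(p)=\pi(y)$$

form a polytope defined by at most $k$ independent equations. Each of its vertices therefore has at most $k$ nonzero entries. Let $A$ consist of the points $\sum_p\mu_pp$, where $\mu$ ranges over these vertices.

Any convex representation of $y$ belongs to this polytope, so $y\in\operatorname{conv}A$. By Lemma 2.2, $A$ lies in the ball of radius $4kD$ about $\pi(y)$. Apply Lemma 2.1 with $t=\lceil16k^2/\varepsilon^2\rceil$. □

### 2.2 Residuals of segments

For a point $w$, let $\nu(w)$ be a nearest point of $S$. Define

$$W=\{\tfrac iG\,p+(1-\tfrac iG)\,p' \mid p,p'\in S,\ i=0,\dots,G\},\qquad \mathcal R=\{w-\nu(w)\mid w\in W\}.$$

Let $\delta$ be the largest norm of a vector in $\mathcal R$. Then $\delta\le D$ and $|\mathcal R|=(m/\varepsilon)^{O(1)}$.

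**Lemma 2.4** $K\subseteq S+J\operatorname{conv}\mathcal R+2\varepsilon DB$.

*Proof.* We show by induction on $j$ that a convex combination $y$ of at most $2^j$ points of $S$ lies in

$$S+j\operatorname{conv}\mathcal R+(j\varepsilon D/J)B.$$

The case $j=J$ and Lemma 2.3 then give the assertion. The case $j=0$ is trivial.

For $j\ge1$ write $y=\lambda y_1+(1-\lambda)y_2$, where each $y_i$ is a convex combination of at most $2^{j-1}$ points. By induction,

$$y_i=p_i+(j-1)r_i+e_i,\qquad p_i\in S,\quad r_i\in\operatorname{conv}\mathcal R,\quad \|e_i\|\le(j-1)\varepsilon D/J .$$

By (2.1), the point $\lambda p_1+(1-\lambda)p_2$ is within $2mD/G\le\varepsilon D/J$ of some $w\in W$. Moreover $w\in S+\mathcal R$. Since $\mathcal R+(j-1)\operatorname{conv}\mathcal R\subseteq j\operatorname{conv}\mathcal R$, the induction is complete. □

Put $t=\lceil J^2/\varepsilon^2\rceil$. Let $\mathcal N$ be the set of projections onto $K$ of the points

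$$(2.3)\qquad p+\frac Jt(r_1+\dots+r_t),\qquad p\in S,\quad r_1,\dots,r_t\in\mathcal R .$$

**Theorem 2.5** *Every point of $K$ is within $3\varepsilon D$ of $\mathcal N$, and $|\mathcal N|\le(m/\varepsilon)^{O(J^2/\varepsilon^2)}$.*

*Consequently, if a polytope with at most $m$ vertices is covered by $m$ balls of radius $\rho$, then for each fixed $\varepsilon$ it is covered by $m^{O((\log\log m)^2)}$ balls of radius $\varepsilon\rho$. The implied constant depends only on $\varepsilon$.*

*Proof.* By Lemmas 2.4 and 2.1, each $y\in K$ is within $2\varepsilon D+J\delta/\sqrt t\le3\varepsilon D$ of a point (2.3). Projection onto $K$ does not increase the distance to $y$. There are at most $m|\mathcal R|^t$ points (2.3).

For the second assertion, let $S$ consist of the vertices of the polytope and the projections of the $m$ centers onto it. Then $|S|\le2m$ and $D(S)\le\rho$. Apply the first assertion with $\varepsilon/3$ in place of $\varepsilon$. □

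## 3 Algorithm

The construction of $\mathcal N$ does not use $D$ or $V$, so it can be carried out directly.

**Algorithm**

```
begin
  Compute J and G by (2.2);  t := ⌈J²/ε²⌉;  R := ∅;  N := ∅;
  for each p, p' ∈ S and i = 0, ..., G do
    begin
      w := (i/G) p + (1 − i/G) p';
      add w − ν(w) to R
    end;
  for each p ∈ S and r_1, ..., r_t ∈ R do
    add to N the point of conv S nearest to p + (J/t)(r_1 + ... + r_t);
  return a point of N farthest from S
end.
```

### 3.1 Validity and running time

**Theorem 3.1** *The algorithm has ratio $1/(1-3\varepsilon)$ and runs in time $(m/\varepsilon)^{O(J^2/\varepsilon^2)}L^{O(1)}$. For fixed $\varepsilon$ this is $m^{O((\log\log m)^2)}L^{O(1)}$. Ratio $O(\log\log m)$ can be attained in polynomial time.*

*Proof.* The function $\operatorname{dist}(\cdot,S)$ is 1-Lipschitz. By Theorem 2.5 its maximum over $\mathcal N$ is at least $(1-3\varepsilon)D$. Each projection is a convex quadratic program, which can be solved exactly in polynomial time [10].

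For the last assertion take $\varepsilon=1/4$. Lemma 2.4 gives $D\le J\delta+D/2$. Hence the best point of $W$ has distance $\delta\ge D/(2J)$ from $S$. □

### 3.2 Multiple reverse convex constraints

Consider the following special case of the problem in [5]:

$$(3.1)\qquad \left|\begin{array}{ll}\min & c^\top y\\ \text{s.t.} & y\in Y,\\ & \|y-o_h\|\ge\rho_h,\quad h=1,\dots,m.\end{array}\right.$$

Here $Y$ is given as the convex hull of at most $m$ points, and all data are rational. Let $\rho=\max_h\rho_h$. Call $y\in Y$ *$\varepsilon$-feasible* if $\|y-o_h\|\ge\rho_h-\varepsilon\rho$ for all $h$.

**Theorem 3.2** *Fix $\varepsilon\in(0,1)$. Given a number $z$, in time $m^{O((\log\log m)^2)}L^{O(1)}$ one can either find an $\varepsilon$-feasible point with $c^\top y\le z$, or conclude correctly that no feasible point has $c^\top y\le z$.*

*Proof.* The polytope $K=\{y\in Y\mid c^\top y\le z\}$ is the convex hull of $O(m^2)$ known points. These are the generators of $Y$ in the halfspace and the points where segments between generators cross its boundary. We may assume $K\neq\emptyset$. Let $S$ consist of these points and the projections of the $o_h$ onto $K$. Compute $\mathcal N$ with parameter $\varepsilon/6$, and test each of its points for $\varepsilon$-feasibility.

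Suppose that $K$ contains a feasible point. If $D(S)\le2\rho$, this point is within $\varepsilon\rho$ of a point of $\mathcal N$, which is then $\varepsilon$-feasible. If $D(S)>2\rho$, some $y\in\mathcal N$ has $\operatorname{dist}(y,S)\ge D(S)/2>\rho$. This $y$ is feasible, because it is at least as far from $o_h$ as from the projection of $o_h$. □

If (3.1) is feasible, bisection on $z$ gives an $\varepsilon$-feasible point whose value is at most the optimal value plus any prescribed tolerance.

## 4 Lower bounds

In this section $\|w\|_*$ denotes the root mean square of the coordinates of $w$. A *block instance* consists of:

- $k$ sets $V_1,\dots,V_k\subseteq\{-1,1\}^d\cup\{0\}$, each containing $0$;
- a rational linear map $M:\mathbb R^{kd}\to\mathbb R^e$ with $\|Mw\|_*\le\|w\|_*$ for all $w$.

We put $C_i=\operatorname{conv}V_i$ and

$$\mathrm{val}=\max\{\|Mw\|_*\mid w\in C_1\times\dots\times C_k\}.$$

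By convexity the maximum is attained in $V_1\times\dots\times V_k$. Also $\mathrm{val}\le1$.

### 4.1 A polytope with a hidden product

We construct a polytope that contains a translate of $M(C_1\times\dots\times C_k)$ as a section. Apart from an error of size $\mathrm{val}$, the whole polytope can be described by a small point set.

Let $2\le\theta\le H$ be integers, let $Q=4^H$, and suppose that $k=HQ(Q-1)$. Let $F$ be the field with $Q$ elements. For each *level* $j=H+1,\dots,2H$, fix a set $U_j\subseteq F$ of size $2^{-j}Q$. Index the blocks by triples $i=(j,u,v)$, where $j$ is a level, $u\in F\setminus\{0\}$ and $v\in F$. Block $i$ *contains* $x\in F$ if $ux+v\in U_j$. This is the standard pairwise independent hashing construction [2].

For $\lambda\in\mathbb R_+^F$, write $|\lambda|=\sum_x\lambda_x$ and define the *load*

$$\ell_i(\lambda)=2^j\sum_{x\text{ in block }i}\lambda_x .$$

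Each block of level $j$ contains $2^{-j}Q$ elements, so the uniform probability vector has load 1 on every block. Each element lies in a fraction $2^{-j}$ of the blocks of level $j$.

For $x\ne x'$, the pair $(ux+v,\,ux'+v)$ runs uniformly over the ordered pairs of distinct elements. So $x$ and $x'$ lie together in a fraction at most $4^{-j}$ of the blocks of level $j$. Averaging over these blocks gives

$$(4.1)\qquad \operatorname*{avg}_i\,\bigl(\ell_i(\lambda)-|\lambda|\bigr)^2\le2^j\sum_x\lambda_x^2 .$$

Give $\mathbb R^F\times\mathbb R^e$ the Euclidean norm $(\|a\|^2+\|b\|_*^2)^{1/2}$, and let

$$K=\{(Q\lambda,\,Mw)\mid \lambda\ge0,\ |\lambda|\le1,\ w_i\in\ell_i(\lambda)C_i\text{ for all }i\}.$$

The set $K$ is convex, since the loads are linear in $\lambda$.

We now choose a finite set $S=S_0\cup S_1\subseteq K$. With $\chi_x$ denoting the unit vector of $x\in F$, let

$$S_0=\{(Q\chi_x,\,Mw)\mid x\in F,\ w_i\in\ell_i(\chi_x)V_i\text{ for all }i\}.$$

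Call $\lambda$ a *grid vector* if $\lambda\ge0$, $|\lambda|\le1$, and all its entries are multiples of $Q^{-2}$. For a grid vector $\lambda$, say that $x$ is *heavy at level $j$* if $\lambda_x\ge\theta2^{-j}$. Obtain $\lambda^j$ from $\lambda$ by setting all other entries to zero. For a block $i$ of level $j$, put $h_i=\ell_i(\lambda^j)$.

If $h_i=0$, let $N_i(\lambda)=\{0\}$. Otherwise divide $[-h_i,h_i]^d$ into $\lceil2h_i/\theta\rceil^d$ equal cubes, whose sides are at most $\theta$. Form $N_i(\lambda)$ by taking one point of $h_iC_i$ from each cube that meets $h_iC_i$. Let

$$S_1=\{(Q\lambda,\,Mw)\mid \lambda\text{ a grid vector},\ w_i\in N_i(\lambda)\text{ for all }i\}.$$

**Lemma 4.1** *The set $S$ has the following properties, with an absolute implied constant in (i).*

*(i) $\log|S|=O\bigl(kd/(H\theta)\bigr)$.*

*(ii) For every $w\in V_1\times\dots\times V_k$, the point $(\mathbf 1,Mw)$ lies in $\operatorname{conv}S$, where $\mathbf 1$ is the all-ones vector.*

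*(iii) $\mathrm{val}\le D(S)\le\mathrm{val}+4\sqrt{\theta/H}$.*

*Proof.* (i) An element $x$ lies in at most $2^{-H}k/H$ blocks. Hence

$$\log|S_0|\le2H+(d+1)2^{-H}k/H,$$

which is within the stated bound. The logarithm of the number of grid vectors is $O(QH)=O(k/H^2)$, which is also within the bound.

Fix a grid vector $\lambda$, and put $z_{xj}=2^j\lambda_x/\theta$. Then $x$ is heavy at level $j$ exactly when $z_{xj}\ge1$. We have $|N_i(\lambda)|\le(1+2h_i/\theta)^d$, and $\log(1+\cdot)$ is subadditive. Therefore

$$\sum_i\log|N_i(\lambda)|\le\frac{kd}H\sum_x\sum_{j:\,z_{xj}\ge1}2^{-j}\log(1+2z_{xj})=\frac{kd}{H\theta}\sum_x\lambda_x\sum_{j:\,z_{xj}\ge1}\frac{\log(1+2z_{xj})}{z_{xj}} .$$

The inner sum is $O(1)$, because $z_{xj}$ doubles with $j$. This proves (i).

We also record that the fraction of blocks with $h_i>0$ is at most

$$(4.2)\qquad \frac1H\sum_x\sum_{j:\,z_{xj}\ge1}2^{-j}\le\frac2{H\theta}.$$

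(ii) For each $x\in F$, the point $\bigl(Q\chi_x,\,M(\ell_i(\chi_x)w_i)_i\bigr)$ belongs to $S_0$. The uniform vector has all loads equal to 1, so the average of these $Q$ points is $(\mathbf 1,Mw)$.

(iii) Take $w$ attaining $\mathrm{val}$, and let $y=(\mathbf 1,Mw)$. Consider a point of $S$ with first component $Q\lambda$.

If $Q\lambda_x\ge2$ for some $x$, its distance from $y$ is at least $1\ge\mathrm{val}$. Otherwise the point belongs to $S_1$, and no element is heavy at any level, since $\theta2^{-j}\ge2/Q$. Its second component is then zero, so its distance from $y$ is at least $\mathrm{val}$. This proves the first inequality.

For the second inequality, take any $(Q\lambda,Mw)\in K$ and write $w_i=\ell_i(\lambda)c_i$ with $c_i\in C_i$. Round $\lambda$ down to a grid vector $\hat\lambda$. Then $\|Q\lambda-Q\hat\lambda\|\le Q^{-1/2}=2^{-H}$.

Let the $h_i$ be those of $\hat\lambda$, and put $\mu^j=\lambda-\hat\lambda^j\ge0$. For a block $i$ of level $j$, choose $\hat w_i\in N_i(\hat\lambda)$ within $\theta$ of $h_ic_i$ in every coordinate. Then $(Q\hat\lambda,M\hat w)\in S_1$, and $w-\hat w=w'+w''+w'''$, where

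$$w'_i=|\mu^j|\,c_i,\qquad w''_i=h_ic_i-\hat w_i,\qquad w'''_i=\bigl(\ell_i(\mu^j)-|\mu^j|\bigr)c_i .$$

We bound the three terms separately.

Since $0\in C_i$ and $|\mu^j|\le1$, we have $w'_i\in C_i$. Hence $\|Mw'\|_*\le\mathrm{val}$.

The vector $w''_i$ vanishes when $h_i=0$. So (4.2) gives $\|w''\|_*^2\le2\theta/H$.

By (4.1),

$$\|w'''\|_*^2\le\frac1H\sum_x\sum_j2^j(\mu^j_x)^2 .$$

If $x$ is not heavy at level $j$ for $\hat\lambda$, then $\mu^j_x=\lambda_x<\theta2^{-j}$, because $\theta2^{-j}$ is a multiple of $Q^{-2}$. For fixed $x$, these levels contribute a geometric sum of at most $2\theta\lambda_x$. If $x$ is heavy at level $j$, then $\mu^j_x<Q^{-2}$, and all such terms together contribute at most 1. Thus $\|w'''\|_*^2\le(2\theta+1)/H\le3\theta/H$.

The distance from $(Q\lambda,Mw)$ to $S$ is therefore at most

$$2^{-H}+\mathrm{val}+(\sqrt2+\sqrt3)\sqrt{\theta/H}\le\mathrm{val}+4\sqrt{\theta/H}.$$

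Since $\operatorname{conv}S\subseteq K$, this proves (iii). □

**Corollary 4.2** *For infinitely many $m$ there is a polytope with at most $m$ vertices that is covered by $m$ unit balls, but whose covering by balls of radius $1/10$ requires $m^{\Omega((\log\log m)^2)}$ balls.*

*Proof.* Take $d=1$, $V_i=\{-1,0,1\}$, $\theta=H$, and let $M$ be the identity. Then $D(S)\le5$, and $|S|\le m:=2^{\lceil Ck/H^2\rceil}$ for an absolute constant $C$. Note that $H=\Theta(\log\log m)$.

By Lemma 4.1(ii), $\operatorname{conv}S$ contains the $2^k$ points $(\mathbf 1,w)$ with $w\in\{-1,1\}^k$. Two of them in a common ball of radius $1/2$ differ in at most $k/4$ coordinates. Such a ball therefore contains at most $2^{0.82k}$ of them. Hence $2^{\Omega(k)}=m^{\Omega(H^2)}$ balls are needed. Scale by $1/5$. □

### 4.2 Hard block instances

We use McDiarmid's inequality [14] in the following form. Suppose a function of $N$ independent random variables changes by at most $b$ when one of them is changed. Then it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(Nb^2))$.

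**Lemma 4.3** *Fix $\gamma\in(0,1)$ and put $t=\lceil3/\gamma^2\rceil$. Given a formula as in (A1) and a positive integer $a\le N^{1/(4t)}$, a randomized algorithm constructs, in time $2^{O(N/a)}N^{O(1)}$, a block instance with $k=ta$ blocks and $e\le kd=O(N)$. With probability $1-o(1)$ the following hold.*

*(i) If the formula is satisfiable, then $\mathrm{val}=1$.*

*(ii) If every assignment violates at least an $\varepsilon_0$ fraction of the clauses, then $\mathrm{val}\le\gamma$.*

*The implied constants depend only on $\gamma$, $\varepsilon_0$ and $\Delta$.*

*Proof.* We may assume that every variable occurs, so there are $\Theta(N)$ clauses. Let $\beta$ be a constant to be chosen below, and write $[a]=\{1,\dots,a\}$.

*Construction.* The blocks are the pairs $(s,b)$ with $s\in[t]$ and $b\in[a]$. Each clause $c$ independently draws $\beta$ independent uniform tuples $T^{c,1},\dots,T^{c,\beta}\in[a]^t$. It is placed in the blocks $(s,T^{c,r}_s)$ for all $s$ and $r$.

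Let $X_{s,b}$ be the set of variables of the clauses in block $(s,b)$. For $T\in[a]^t$, put

$$I_T=\bigcap_{s}X_{s,T_s}.$$

A variable belongs to $X_{s,b}$ with probability at most $\Delta\beta/a$, independently for different $s$. Since $N/a^t\ge N^{3/4}$, McDiarmid's inequality shows that, with probability $1-o(1)$, all $|X_{s,b}|=O(N/a)$ and all

$$|I_T|\le l:=\lceil((\Delta\beta)^t+1)N/a^t\rceil .$$

If these bounds fail, the algorithm stops.

Put $\eta=\gamma^2/3$ and $l'=\lceil4l/\eta^2\rceil$. Choose a random binary linear map from $l$ bits to $l'$ bits, and write its values as $\pm1$ vectors. This gives a map $E:\{0,1\}^l\to\{-1,1\}^{l'}$. By Hoeffding's inequality and a union bound over the nonzero inputs, with probability $1-o(1)$,

$$\langle E(f),E(f')\rangle\le\eta l'\qquad\text{whenever }f\ne f'.$$

We regard an assignment to $I_T$ as a string of $l$ bits, using a fixed order of $I_T$ and padding with zeros.

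A *label* of block $(s,b)$ is an assignment $f$ to $X_{s,b}$ that satisfies all clauses in the block. Its vector is the concatenation of the words $E(f|_{I_T})$ over all $T$ with $T_s=b$. Let $V_{s,b}$ consist of these vectors and $0$. Thus $d=a^{t-1}l'$ and $kd=O(N)$.

For $w\in\mathbb R^{kd}$, let $w_{s,b}[T]$ denote the part of block $(s,b)$ indexed by $T$. Define

$$(Mw)[T]=\frac1t\sum_{s=1}^t w_{s,T_s}[T],\qquad T\in[a]^t .$$

By convexity $\|Mw\|_*\le\|w\|_*$. The restrictions of a satisfying assignment give $\|Mw\|_*=1$, which proves (i).

*From a large value to agreement.* Suppose $\mathrm{val}>\gamma$. Take a maximizer in the product of the $V_{s,b}$. It gives labels $f_{s,b}$ to some blocks and the vector $0$ to the others.

Expand $\|Mw\|_*^2$. The terms with equal indices $s$ contribute at most $1/t$. The other terms in which the two restrictions differ, or one label is missing, contribute at most $\eta$ in total.

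Put $g=\gamma^2/6$. There are therefore two indices $s\ne s'$ and a set $\mathcal A\subseteq[a]^t$ of density at least $2g$ such that, for every $T\in\mathcal A$, the labels $f_{s,T_s}$ and $f_{s',T_{s'}}$ exist and agree on $I_T$.

We next analyse a fixed triple $(s,s',\mathcal A)$, chosen before the clauses draw their tuples. A union bound over all triples follows afterwards. For notation take $(s,s')=(1,2)$.

*A well-connected set of blocks.* Form a bipartite graph on two copies of $[a]$. Join $b$ to $b'$ if $(b,b',\tilde T)\in\mathcal A$ for at least a fraction $g$ of the $\tilde T\in[a]^{t-2}$. This graph has density at least $g$.

Put $\kappa=\varepsilon_0/12$ and $\tau=\kappa g^2/2$. Call an ordered pair of left vertices, possibly equal, *poor* if it has fewer than $\tau a$ common neighbors. We use dependent random choice [9]. Let $Z$ be the neighborhood of a uniform right vertex. The expectation of $|Z|^2$ is at least $g^2a^2$, and the expected number of poor pairs in $Z^2$ is at most $\tau a^2$. Hence for some choice of $Z$,

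$$|Z|^2-\kappa^{-1}\,\#\{\text{poor pairs in }Z^2\}\ge g^2a^2/2 .$$

Fix this $Z$. Then $|Z|\ge ga/2$, and at most a fraction $\kappa$ of the pairs in $Z^2$ are poor.

*Good clauses.* For a clause $c$, let $b(c)$ be the first of $T^{c,1}_1,\dots,T^{c,\beta}_1$ that belongs to $Z$, if there is one. For each variable $z$, fix in advance a clause $c_z$ containing it.

Call $c$ *good* if $b(c)$ exists and the following hold for each variable $z$ of $c$ with $c_z\ne c$.

1. $b(c_z)$ exists.
2. One of $T^{c,1}_2,\dots,T^{c,\beta}_2$ is a common neighbor of $b(c)$ and $b(c_z)$. Let $b'$ be the first such value.
3. There are $r,r'$ with $(b(c),b',T^{c,r}_3,\dots,T^{c,r}_t)\in\mathcal A$ and $(b(c_z),b',T^{c,r'}_3,\dots,T^{c,r'}_t)\in\mathcal A$.

Given that they exist, $b(c)$ and $b(c_z)$ are independent and uniform in $Z$. The three conditions use different coordinates of the tuples. So $c$ fails to be good with probability at most

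$$4(1-g/2)^\beta+3\bigl(\kappa+(1-\tau)^\beta+2(1-g)^\beta\bigr).$$

Choose $\beta$ so that this is at most $\varepsilon_0/2$.

Changing the tuples of one clause affects the goodness of at most $1+3\Delta$ clauses. By McDiarmid's inequality, the fraction of clauses that are not good is below $\varepsilon_0$, except with probability $e^{-\Omega(N)}$. There are at most $t^22^{a^t}\le t^22^{N^{1/4}}$ triples $(s,s',\mathcal A)$. With probability $1-o(1)$, the conclusion therefore holds for all of them simultaneously.

*Decoding.* Return to the triple obtained from the labels. Every $b\in Z$ has a neighbor, so the label $f_{1,b}$ exists. Give each variable $z$ the value $f_{1,b(c_z)}(z)$ if $b(c_z)$ exists, and an arbitrary value otherwise.

Let $c$ be good, and let $z$ be a variable of $c$ with $c_z\ne c$. For both tuples $T$ in condition 3, each block $(s,T_s)$ contains $c$ or $c_z$. Thus $z\in I_T$ for both, and

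$$f_{1,b(c)}(z)=f_{2,b'}(z)=f_{1,b(c_z)}(z).$$

So the assignment agrees with $f_{1,b(c)}$ on all variables of $c$, and hence satisfies $c$. It violates less than an $\varepsilon_0$ fraction of the clauses. This proves (ii). □

### 4.3 Optimality of the exponent

**Theorem 4.4** *Assume (A1). For every $\alpha>1$ there is $c>0$ such that no randomized algorithm for (1.1) has ratio $\alpha$ and running time $m^{c(\log\log m)^2}L^{O(1)}$. This holds even for instances with $n=O(\log m\,(\log\log m)^2)$, where the implied constant depends on $\alpha$.*

*Proof.* Put $\gamma=1/(15\alpha)$ and $t=\lceil3/\gamma^2\rceil$. Given a formula with $N$ variables, $N$ large, let $H$ be the largest multiple of $t$ for which

$$a:=H4^H(4^H-1)/t\le N^{1/(4t)} .$$

Then $H=\Theta(\log N)$ and $a=N^{\Omega(1)}$. Build the block instance of Lemma 4.3. Apply Lemma 4.1 to it with $\theta=\lceil\gamma^2H\rceil$, which satisfies $2\le\theta\le2\gamma^2H\le H$.

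We obtain a set $S$ in dimension $O(N)$ with $\log|S|=O(N/\log^2N)$. With probability $1-o(1)$, it has $D(S)\ge1$ in the satisfiable case, and $D(S)\le\gamma+4\sqrt2\,\gamma<7\gamma$ in the other case.

The construction takes time $2^{O(N/\log^2N)}$. Indeed, each $N_i(\lambda)$ is found by solving $2^{O(dH)}$ linear programs of size $2^{O(d)}N^{O(1)}$, and $d=O(N/a)$. These programs have $O(d)$ rows apart from nonnegativity constraints, so basic solutions give coordinates of polynomial length.

To use the ordinary Euclidean norm, multiply the last $e$ coordinates by a rational number between $e^{-1/2}$ and $2e^{-1/2}$. This multiplies every distance by a factor between 1 and 2. The two cases become $D(S)\ge1$ and $D(S)<14\gamma<1/\alpha$.

We may also pad $S$ so that $\log m=\Theta(N/\log^2N)$, by adding points $(sQ\chi_x,0)$ with $1/2\le s\le1$. They lie in $\operatorname{conv}S$ and have a coordinate $Q\lambda_x\ge2$, so the proof of Lemma 4.1(iii) is unaffected. Now $N=\Theta(\log m\,(\log\log m)^2)$, which gives the bound on the dimension.

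An algorithm with ratio $\alpha$ distinguishes the two cases. With the stated running time, the whole procedure takes time $2^{O(cN)+o(N)}$, where the implied constant does not depend on $c$. For small $c$ this contradicts (A1). □

The same instances show that, under (A1), the order of the exponent in Theorem 3.2 is optimal for every fixed $\varepsilon<1$. Take $Y=\operatorname{conv}S$, unit balls about the points of $S$, a zero objective, and $\alpha>1/(1-\varepsilon)$.

## 5 Out-of-roundness problem

For a set $S$ of $m$ points, let $R(y)$ and $r(y)$ be the largest and smallest distances from $y$ to $S$. The formulation in [5] minimizes $R(y)-r(y)$ over $y\in\operatorname{conv}S$. It has the same reverse convex constraints as (1.1), but it admits a polynomial approximation scheme. The proof uses the known fact that $R^2-r^2$ is convex and piecewise linear (see, e.g., [4]).

**Theorem 5.1** *For $0<\varepsilon<1/8$ and in any dimension, the minimum of $R-r$ over $\operatorname{conv}S$ can be approximated within the factor $1/(1-8\varepsilon)$ in time $m^{O(1/\varepsilon^4)}L^{O(1)}$.*

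*Proof.* Let $\sigma=\operatorname{diam}S$. For each average $o$ of $\lceil\varepsilon^{-4}\rceil$ points of $S$, repetitions allowed, solve the linear program

$$\left|\begin{array}{ll}\min & R(y)^2-r(y)^2\\ \text{s.t.} & y\in\operatorname{conv}S,\\ & (y-o)^\top(p-o)\le\varepsilon^2\sigma^2,\quad p\in S.\end{array}\right.$$

Return the solution with the smallest value of $R-r$.

Let $y^*$ be an optimal center. By Lemma 2.1, some $o$ is within $\varepsilon^2\sigma$ of $y^*$, and then $y^*$ is feasible for its program. Let $y$ be the solution of that program. Averaging its constraints with the weights of $y$ gives $\|y-o\|\le\varepsilon\sigma$. Hence $\|y-y^*\|\le2\varepsilon\sigma$.

Since $R(y^*)\ge\sigma/2$, it follows that $(R+r)(y)\ge(1-8\varepsilon)(R+r)(y^*)$. Also $(R^2-r^2)(y)\le(R^2-r^2)(y^*)$. Dividing the second inequality by the first completes the proof. □

## 6 Conclusions

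For every fixed ratio, the largest empty sphere problem in variable dimension can be approximated in time $m^{O((\log\log m)^2)}L^{O(1)}$. Under the randomized Gap Exponential Time Hypothesis, the order of this exponent is optimal. The exponent comes from a covering property of polytopes with few vertices, for which the upper and lower bounds are both unconditional.

Two questions remain. Under the same hypothesis, the best ratio attainable in polynomial time is larger than every constant and at most $O(\log\log m)$, but its order is not determined. It is also open whether the lower bound follows from the ordinary Exponential Time Hypothesis.

## References

[1] S. Barman, Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem, *Proc. 47th ACM Symposium on Theory of Computing* (2015) 361-369.

[2] J.L. Carter and M.N. Wegman, Universal classes of hash functions, *Journal of Computer and System Sciences* 18 (1979) 143-154.

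[3] E. Casini and P.L. Papini, Almost convex sets and best approximation, *Ricerche di Matematica* 40 (1991) 299-310.

[4] T.M. Chan, Approximating the diameter, width, smallest enclosing cylinder, and minimum-width annulus, *International Journal of Computational Geometry and Applications* 12 (2002) 67-85.

[5] Y. Dai, J. Shi and Y. Yamamoto, Global optimization problem with multiple reverse convex constraints and its application to out-of-roundness problem, *Journal of the Operations Research Society of Japan* 39, No. 3 (1996).

[6] S.J. Dilworth, R. Howard and J.W. Roberts, On the size of approximately convex sets in normed spaces, *Studia Mathematica* 140 (2000) 213-241.

[7] I. Dinur, Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover, *Electronic Colloquium on Computational Complexity*, TR16-128, 2016.

[8] I. Dinur and P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, *Proc. 9th Innovations in Theoretical Computer Science Conference*, 2018.

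[9] J. Fox and B. Sudakov, Dependent random choice, *Random Structures and Algorithms* 38 (2011) 68-99.

[10] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Computational Mathematics and Mathematical Physics* 20 (1980) 223-228.

[11] L. Li and A. Nikolov, On the computational complexity of linear discrepancy, arXiv:2008.00044, 2020.

[12] P. Manurangsi, Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem), *Proc. 31st ACM-SIAM Symposium on Discrete Algorithms* (2020) 62-81.

[13] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, *Proc. 44th International Colloquium on Automata, Languages, and Programming*, 2017.

[14] C. McDiarmid, On the method of bounded differences, in: *Surveys in Combinatorics*, Cambridge University Press (1989) 148-188.

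[15] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980-1981*, Exposé V, École Polytechnique, 1981.

[16] J. Shi and Y. Yamamoto, A d.c. approach to the largest empty sphere problem in higher dimension, in: C.A. Floudas and P.M. Pardalos eds., *State of the Art in Global Optimization*, Kluwer Academic Publishers (1996) 395-411.

[17] G.T. Toussaint, Computing largest empty circles with location constraints, *International Journal of Computer and Information Sciences* 12 (1983) 347-358.
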